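# Nostalgic Sarsa(λ): On-policy control converges when early returns weigh more

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo control and Sarsa(λ) are basic algorithms of reinforcement learning, but their convergence theory is incomplete even in the tabular case. The policy decides how often each entry of the value table is updated, and unequal update rates can make policy improvement cycle. It is natural to respond by forgetting the returns of obsolete policies. Following the idea behind Nostalgic Adam, we do the opposite and give the $n$-th return of a state–action pair the weight $1/n$. We prove that Sarsa(λ) then converges almost surely to the optimal action values, for every $\lambda\in[0,1]$ and every finite episodic Markov decision process. The result includes first-visit Monte Carlo control. It holds for Boltzmann exploration, and for greedy or ε-greedy policies with a vanishing switching margin. It needs no model, lookahead, importance weights or estimates of visit frequencies. A two-state example shows that the theorem is false for every other power weight $n^{-\gamma}$, including the sample average.

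## 1 Introduction

Many reinforcement learning methods keep a table $q$ of action values, act almost greedily with respect to it, and update it from the returns they observe. At the $n$-th visit to a state–action pair $i$, the update is

$$q(i)\leftarrow q(i)+\alpha_n\big(G_n-q(i)\big),\qquad \alpha_n=\frac{b_n}{B_n},\qquad B_n=\sum_{k=1}^n b_k. \tag{1}$$

Thus $q(i)=\sum_{k\le n}b_kG_k/B_n$ is a weighted average of past returns. Complete returns give Monte Carlo control, one-step returns give Sarsa(0), and λ-returns give Sarsa(λ) [Rummery and Niranjan, 1994].

Sarsa(0) converges when exploration vanishes slowly [Singh et al., 2000], because its target is asymptotically a contraction in the maximum norm. This argument is unavailable for long returns. Convergence of the Monte Carlo case was posed as an open problem by Sutton [1999] and by Sutton and Barto [2018, §5.3]. Tsitsiklis [2002] proved it when all entries are updated at the same rate, and left open the case of updates along trajectories. Since arbitrary step sizes can fail, we ask:

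> Is there a step-size rule, depending only on the visit count, under which on-policy Monte Carlo control and Sarsa(λ) converge to the optimal values on every finite episodic problem?

The obstacle can be seen in one quantity. Let $\Lambda(n)=\alpha_1+\dots+\alpha_n$, and let $N_t(i)$ count the updates of $i$ before episode $t$. We call $\Lambda(N_t(i))$ the *clock* of $i$, and

$$\Gamma_t(i)=\Lambda(t-1)-\Lambda(N_t(i))$$

its *lag*. A change of policy changes the visit frequencies and hence the lags. Different entries then average over different mixtures of past policies, so comparing them can make the policy worse.

Huang, Wang and Dong [2019] faced a related difficulty in Adam, whose data-dependent learning rates can prevent convergence. Their algorithm NosAdam uses a running average with decreasing weights such as $b_n=n^{-\gamma}$. A condition on the weights alone then gives the property needed for convergence, whatever the data are. We apply this idea to (1). If $nb_n$ is non-increasing, all lags vanish, even when visit frequencies fluctuate and tend to zero. This leads to a positive answer to the question above.

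## 2 Related Work

The works in this section are described from memory. Our proofs do not rely on their convergence theorems.

Bertsekas and Tsitsiklis [1996, Example 5.12] showed that optimistic policy iteration can cycle under non-uniform updates. Tsitsiklis [2002] proved convergence of the synchronous Monte Carlo and TD(λ) versions, and Liu [2021] treated Monte Carlo updates for stochastic shortest paths.

Positive results for trajectory updates need further assumptions:

- Wang et al. [2022] assume that optimal policies never revisit a state.
- Winnicki and Srikant [2023] improve the policy by multi-step lookahead.
- Delattre and Fournier [2025] assume a discount factor below $1/2$.

Oliviers and Vinnicombe [2026] give counterexamples for sample averages with exploring starts, including a first-visit one. They repair the initial-visit algorithm by scaling step sizes inversely to update frequencies.

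For eligibility traces, the online theorem of Munos et al. [2016] concerns Retrace(λ), under an asymptotic commutation hypothesis and a condition on the initial table. Kozuno et al. [2021] study Peng's Q(λ) with a slowly changing behavior policy at the level of dynamic programming. Actor–critic methods [Konda and Borkar, 1999] keep a second table on a slower time scale. We know of no earlier theorem that gives convergence of on-policy Sarsa(λ) to the optimal values for all λ and all finite episodic problems.

The closest technique is that of Borkar [1998], who showed that count-based steps, including $1/(n\log n)$, can equalize asynchronous updates. His theory assumes a fixed Lipschitz drift and update frequencies bounded away from zero. Both assumptions fail when an on-policy method becomes greedy in the limit. We therefore bound the lag quantitatively and compare it with the growing sensitivity of the policy.

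We take the use of the Bellman residual from Tsitsiklis [2002]. The comparison of online and offline updates follows Bertsekas and Tsitsiklis [1996, §5.3]. The corrected iterate in Appendix A is an instance of the perturbed state method [Kushner and Yin, 2003].

## 3 Nostalgic Sarsa(λ) Algorithm

We begin with the property of the weights on which the proof rests.

**Lemma 3.1.** Suppose that $b_n>0$ and $nb_n$ is non-increasing. Then $\alpha_n$ is non-increasing, $\alpha_n\le 1/n$, and

$$\Lambda(n)-\Lambda(m)\le\frac{\log(n/m)}{\log m}\qquad(2\le m\le n).$$

If also $B_n\to\infty$, then $\sum_n\alpha_n=\infty$.

*Proof.* The first two claims hold because $b_n$ is non-increasing. For $k\le n$ we have $b_k\ge nb_n/k$, so $B_n\ge nb_n\log n$. Hence $\alpha_n\le1/(n\log n)$, and summing gives the displayed bound. The last claim follows from $\prod_{k=2}^n(1-\alpha_k)=B_1/B_n\to0$. ∎

By contrast, if $b_n=n^{-\gamma}$ with $\gamma<1$, then $\Lambda(2n)-\Lambda(n)\to(1-\gamma)\log2$. Counts that differ by a constant factor then give clocks that stay apart.

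**The model.** The state set $\mathcal S$ and action set $\mathcal A$ are finite. Playing the pair $i=(s,a)$ produces a bounded random reward with mean $r(i)$. The process moves to $s'$ with probability $P(s'|i)$ and terminates with the remaining probability. The discount factor is $\beta\in(0,1]$.

We assume that every stationary policy terminates with probability one. A discounted infinite-horizon problem takes this form if its discount is read as a survival probability. All tables are zero at termination, and products of vectors are coordinatewise. The optimal table $Q^*$ is the fixed point of

$$(Tq)(i)=r(i)+\beta\sum_{s}P(s|i)\max_a q(s,a).$$

> **Algorithm 1: Nostalgic Sarsa(λ)**
>
> **Input:** any table $q$, counters $N=0$, a parameter $\lambda\in[0,1]$, and weights $b_n$.
>
> For episodes $t=1,2,\dots$:
>
> 1. Set $\eta_t(i)=\alpha_{N(i)+1}$ for all $i$, set $e=0$, and choose a starting pair $I_0$.
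> 2. For $k=0,1,\dots$ until termination:
>    - Play $I_k$ and observe $R_k,S_{k+1}$. Unless the episode has ended, draw $A_{k+1}$ from the policy and set $I_{k+1}=(S_{k+1},A_{k+1})$.
>    - Set $e\leftarrow\beta\lambda e+c_k\mathbf 1_{I_k}$ and $N(I_k)\leftarrow N(I_k)+c_k$.
>    - Set $\delta_k=R_k+\beta q(I_{k+1})-q(I_k)$ and $q\leftarrow q+\delta_k\eta_t e$.

Here $c_k\in\{0,1\}$ says whether the visit is counted. It may be any function of the history up to $I_k$, so the every-visit, first-visit and initial-visit rules are all included.

Algorithm 1 is the *online* version. In the *offline* version, the increments of $q$ are added at the end of the episode. The offline first-visit version with $\lambda=1$ is exactly Monte Carlo control with the average (1).

We allow two policy rules, each with a deterministic parameter $\tau_t\in(0,1]$.

- **(P1) Boltzmann.** Action $a$ has probability $\pi[q,\tau_t](a|s)\propto e^{q(s,a)/\tau_t}$, where $q$ is the current table.
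- **(P2) ε-greedy with a margin.** Each state has a current action $\mu(s)$. At the start of episode $t$, it is replaced by a maximizer of $q(s,\cdot)$ if it trails the maximum by at least $\tau_t$. We play $\mu(s)$ with probability $1-\varepsilon_t$ and a uniform action otherwise, where $\varepsilon_t=\tau_t$.

We also allow two ways of starting an episode.

- **(E1) Exploring starts.** Given the past, each pair is $I_0$ with probability at least a constant $p>0$, and $c_0=1$. In this case (P2) may also use $\varepsilon_t\equiv0$.
- **(E2) On-policy starts.** The first state has a fixed distribution from which all states are reachable. The policy chooses the first action, and every first visit is counted.

Let $q_t$ be the table at the start of episode $t$.

**Theorem 3.2 (Convergence of Nostalgic Sarsa(λ)).** Run Algorithm 1, online or offline, with any $\lambda\in[0,1]$, either policy rule and either starting rule. Suppose that

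1. $nb_n$ is positive and non-increasing, and $B_n\to\infty$;
2. $\tau_t$ is non-increasing, $\tau_t\to0$, and $\tau_t^2\log t\to\infty$.

Then $q_t\to Q^*$ almost surely. In particular, almost surely, every policy greedy for $q_t$ is optimal for all large $t$.

The proof is in Appendix A. Neither condition refers to the decision process, so one choice of parameters works for all problems.

To state a rate, let $H$ be the largest expected episode length over all starting pairs and policies. Put

$$\rho=1-\frac1H,\qquad \kappa=\frac{1-\beta\rho}{1-\lambda\beta\rho}\in(0,1].$$

**Corollary 3.2.1.** Take $b_n=1/n$ and rule (P1) with $\tau_t=(\log(t+2))^{-1/3}$. For every $\chi$ with $0<\chi\le1/3$ and $\chi<\kappa$, almost surely

$$\|q_t-Q^*\|_\infty=O\big((\log t)^{-\chi}\big).$$

For Monte Carlo control, $\kappa=1$ and we may take $\chi=1/3$.

## 4 Why Nostalgic?

Consider the episodes between $t$ and $t^{1.1}$. Suppose that each pair is updated in at least a fraction $p$ of all episodes, and at most once per episode. With weights $1/n$, the returns that a pair collects in this period have total weight $0.1\log t+O(1+\log(1/p))$. The leading term is the same for all pairs.

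Thus all entries of the table evaluate nearly the same mixture of past policies. That mixture is out of date, but comparisons between actions are fair. With the sample average, the weight of a period is instead proportional to the visit frequency in that period, which depends on the pair.

The following example shows the resulting failure. There are two states $\mathsf x,\mathsf y$ and two actions $0,1$. Action $0$ pays nothing. Action $1$ pays $1$ at $\mathsf x$ and $2$ at $\mathsf y$. From $\mathsf x$ the process moves to $\mathsf y$. From $\mathsf y$ it moves to $\mathsf x$ with probability $3/4$ and otherwise terminates. We take $\beta=1$.

If a policy $\pi$ plays action $1$ with probability $u$ at $\mathsf x$ and $v$ at $\mathsf y$, its action values are

$$Q^\pi(\mathsf x,a)=a+3u+8v,\qquad Q^\pi(\mathsf y,a)=2a+3u+6v. \tag{2}$$

In the order $(\mathsf x1,\mathsf x0,\mathsf y1,\mathsf y0)$, we have $Q^*=(12,11,11,9)$.

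Start from $q^0=(4,3,11,9)$, and update one entry at a time until it settles, always acting greedily. The third column below gives the range of that entry's target (2) as the policy at its own state varies.

| Phase | Entry updated | Range of target | Table after the phase |
|---|---|---|---|
| 1 | $\mathsf x0$ | $[8,11]$ | $(4,8,11,9)$ |
| 2 | $\mathsf y1$ | $[2,8]$ | $(4,8,2,9)$ |
| 3 | $\mathsf x0$ | $[0,3]$ | $(4,3,2,9)$ |
| 4 | $\mathsf x1$ | $[1,4]$ | $(4,3,2,9)$ |
| 5 | $\mathsf y0$ | $[3,9]$ | $(4,3,2,3)$ |
| 6 | $\mathsf y1$ | $[5,11]$ | $(4,3,11,3)$ |
| 7 | $\mathsf y0$ | $[3,9]$ | $(4,3,11,9)$ |

The table returns to $q^0$. Every polynomial Robbins–Monro step size can be trapped in this cycle.

**Theorem 4.1.** Let $\alpha_n\in(0,1]$ satisfy $\alpha_n\sim\theta n^{-\nu}$, with $\theta>0$ and $1/2<\nu\le1$. In the example above, there is a deterministic sequence of starting distributions satisfying (E1) for which offline initial-visit Monte Carlo control has

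$$\mathbb P\Big(\liminf_t\|q_t-Q^*\|_\infty>7\Big)>0.$$

This holds for every initial table and every sequence $\tau_t\to0$, under (P1) and under (P2) with $\varepsilon_t=\tau_t$.

The proof is in Appendix B. Weights $n^{-\gamma}$ with $\gamma<1$ correspond to $\nu=1$ and $\theta=1-\gamma$. If $\gamma>1$, then $B_n$ is bounded, and the average (1) of independent non-constant rewards has a random limit. Hence $\gamma=1$ is the only exponent for which the conclusion of Theorem 3.2 holds in its stated generality.

Nostalgia has a cost. With harmonic weights, the first return keeps a share of order $1/\log n$ of the average. A rate that is polynomial in $1/\log t$ is therefore the most one can expect for the values.

## 5 Discussion

We showed that harmonic weights on past returns make on-policy Monte Carlo control and Sarsa(λ) converge on every finite episodic problem. As in NosAdam, the guarantee comes from a condition that can be checked before any data are seen.

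The result is theoretical, and the slow rate gives no reason to expect a practical speedup. Two questions remain outside it. Theorem 3.2 needs a temperature or a margin, and does not cover an exact argmax recomputed after every episode. Theorem 4.1 uses initial-visit updates, so it does not decide whether first-visit sample averages converge under (P1) or (P2).

## Appendix A. Convergence of Nostalgic Sarsa(λ)

Write $|\cdot|$ for the maximum norm. Constants $C$ are deterministic, while constants in $O(\cdot)$ may depend on the sample path.

We use one standard fact [Bertsekas and Tsitsiklis, 1996, §2.2]. If all stationary policies terminate, the largest expected length $w(i)$ of an episode started at $i$ is finite and satisfies

$$\sum_sP(s|i)\max_aw(s,a)=w(i)-1\le\rho\,w(i). \tag{3}$$

Define $\|q\|=\max_i|q(i)|/w(i)$ and $(P_\pi q)(i)=\sum_{s,a}P(s|i)\pi(a|s)q(s,a)$. By (3), $\|P_\pi\|\le\rho$, and $T$ is a $\beta\rho$-contraction in $\|\cdot\|$.

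Let $\mathcal F_t$ be the history before episode $t$. Within that episode, let $\mathcal G_k$ be the history up to $I_k$, let $e_k$ be the trace at step $k$, and let $q_{t,k}$ be the table used at that step. Both $e_k$ and $q_{t,k}$ are $\mathcal G_k$-measurable.

Whatever the policy, (3) gives $\mathbb E[w(I_{k+n})\mid\mathcal G_k]\le\rho^nw(I_k)$. It also shows that the remaining length of the episode has conditional mean at most $w(I_k)$ and a uniformly geometric tail. By Borel–Cantelli and the martingale strong law, the episode lengths satisfy, almost surely,

$$L_t=O(\log t),\qquad L_1+\dots+L_t=O(t). \tag{4}$$

Let $n_t(i)$ be the number of counted visits to $i$ in episode $t$. Let $\ell_t(i)$ be the number of steps from the first such visit to the end of the episode, or zero if there is none. Put

$$a_t=\eta_tn_t,\qquad \sigma_t=\sum_i\eta_t(i)\ell_t(i)^2,\qquad p_t(i)=\mathbb P(n_t(i)\ge1\mid\mathcal F_t).$$

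Then $a_t(i)\le\sigma_t$ and $\eta_t(i)\sum_ke_k(i)\le\sigma_t$. Finally, put

$$\bar\delta_k=R_k+\beta q_t(I_{k+1})-q_t(I_k),\qquad m_t=\max\Big\{|q_{t+1}-q_t|,\ \max_k|q_{t,k}-q_t|\Big\}.$$

We prove four lemmas and then combine them.

**Lemma A.1.** We have $\mathbb E\sum_t\sigma_t^2<\infty$. Whenever $\sigma_t\le1/4$,

$$m_t\le C\sigma_t(1+|q_t|),\qquad \Big|q_{t+1}-q_t-\eta_t\sum_ke_k\bar\delta_k\Big|\le C\sigma_t^2(1+|q_t|).$$

### Proof of Lemma A.1

Conditioning at the first counted visit to $i$ gives

$$\mathbb E[\ell_t(i)^4\mid\mathcal F_t]\le Cp_t(i). \tag{5}$$

Each episode with $n_t(i)\ge1$ uses a new term of $(\alpha_n)$ for the pair $i$. Hence

$$\mathbb E\sum_t\sigma_t^2\le C\sum_i\mathbb E\sum_t\eta_t(i)^2\mathbf 1\{n_t(i)\ge1\}\le C\sum_n\alpha_n^2<\infty.$$

Since $|\delta_k-\bar\delta_k|\le2m_t$, we have $m_t\le\sigma_t\big(C(1+|q_t|)+2m_t\big)$. This gives the first inequality. The left side of the second is at most $2\sigma_tm_t$. ∎

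**Lemma A.2.** Almost surely, $\sup_t|q_t|<\infty$.

### Proof of Lemma A.2

Consider the λ-return

$$G_k=q_t(I_k)+\sum_{j\ge k}(\beta\lambda)^{j-k}\bar\delta_j=\sum_{j\ge k}(\beta\lambda)^{j-k}\big[R_j+\beta(1-\lambda)q_t(I_{j+1})\big].$$

By (3), its conditional mean $\bar G_k=\mathbb E[G_k\mid\mathcal G_k]$ satisfies $|\bar G_k|\le w(I_k)(C+\rho\|q_t\|)$. Exchanging the order of summation gives

$$\sum_ke_k(i)\bar\delta_k=\sum_{k:I_k=i}c_k\big(G_k-q_t(i)\big).$$

Let $\zeta_t(i)=\eta_t(i)\sum_{k:I_k=i}c_k(G_k-\bar G_k)$. It has mean zero given $\mathcal F_t$, and $|\zeta_t|\le C\sigma_t(1+|q_t|)$.

Put $M_t=\max_{t'\le t}(1+\|q_{t'}\|)$. By Lemma A.1, $\sum_t\zeta_t/M_t$ is an $L^2$-bounded martingale. Let $g_t(i)$ be the average of $\bar G_k$ over the counted visits to $i$, or zero if there are none. Using Lemma A.1 again,

$$q_{t+1}=(1-a_t)q_t+a_tg_t+u_t,\qquad\|g_t\|\le C+\rho M_t,$$

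where $\sum_tu_t/M_t$ converges almost surely. Also $0\le a_t\le1$ from some time $t_0$ on.

Suppose that $M_t\to\infty$, and let $U_t=\sum_{t_0\le t'<t}u_{t'}$. Kronecker's lemma gives $\max_{t'\le t}\|U_{t'}\|=o(M_t)$. The sequence $y_t=q_t-U_t$ satisfies

$$y_{t+1}=(1-a_t)y_t+a_t(g_t-U_t).$$

Each coordinate is updated by a convex combination, so $\|y_t\|\le O(1)+\rho M_t+o(M_t)$. It follows that $M_t\le O(1)+(\rho+o(1))M_t$, which is impossible. ∎

Partition the episodes into consecutive blocks $[t_j,t_{j+1})$, on each of which $1\le\sum_t\alpha_t\le2$. For $t\ge2$, define the non-increasing sequence

$$\omega_t=\sup_{t'\ge t}\Big(\tau_{t'}+\frac1{\tau_{t'}^2\log t'}\Big)\longrightarrow0.$$

The next lemma is where the full strength of the condition on $nb_n$ is used.

**Lemma A.3.** Almost surely:

(a) $|\eta_t|+\sigma_t\le t^{-1+o(1)}$.

(b) The series $D_t(i)=\sum_{t'\ge t}(a_{t'}(i)-\alpha_{t'})$ converges, and $|D_t|=O(\tau_t\omega_t)$.

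(c) The sums of $\sigma_t$ over the blocks are bounded.

### Proof of Lemma A.3

(a) Under (E1), $p_t(i)\ge p$. Under (E2), the pair $i$ can be reached by a fixed path of at most $|\mathcal S|$ steps. During the first $|\mathcal S|$ steps of any episode, the table is bounded by $C(1+|q_t|)$, because step sizes are at most $1$ and traces are at most $|\mathcal S|$.

Under either policy rule, each action on that path therefore has probability at least $\exp(-C(1+|q_t|)/\tau_t)$. By Lemma A.2, in all cases $p_t(i)\ge e^{-O(1/\tau_t)}$.

Condition 2 gives $1/\tau_t=o(\sqrt{\log t})$. Hence $\sum_{t'<t}p_{t'}(i)\ge(t-1)e^{-O(1/\tau_t)}\to\infty$. By Lévy's extension of the Borel–Cantelli lemma, the number of earlier episodes in which $i$ is counted is asymptotic to this sum. Together with (4), this gives, for large $t$,

$$te^{-O(1/\tau_t)}\le N_t(i)\le O(t). \tag{6}$$

Now (a) follows from $\alpha_n\le1/n$ and (4).

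(b) Lemma 3.1 and (6) imply

$$|\Gamma_t|=O\Big(\frac1{\tau_t\log t}\Big)=O(\tau_t\omega_t).$$

Write $a_t(i)-\alpha_t=\Gamma_t(i)-\Gamma_{t+1}(i)+f_t(i)$. Since $\alpha_n$ is non-increasing,

$$0\le f_t(i)\le n_t(i)\big(\eta_t(i)-\eta_{t+1}(i)\big).$$

The sum of $f_{t'}(i)$ over $t\le t'<2t$ is therefore at most $O(\log t)\eta_t(i)\le t^{-1+o(1)}$. Summing over dyadic intervals gives $|D_t-\Gamma_t|\le t^{-1+o(1)}$. This proves (b), because $\tau_t\omega_t\ge1/\log t$.

(c) By (5), $\mathbb E[\sigma_t\mid\mathcal F_t]\le C\sum_i\mathbb E[a_t(i)\mid\mathcal F_t]$. By Lemma A.1, both $\sum_t(\sigma_t-\mathbb E[\sigma_t\mid\mathcal F_t])$ and $\sum_t(a_t-\mathbb E[a_t\mid\mathcal F_t])$ converge. Using (b), a block sum of $\sigma_t$ is at most $C$ times the block sum of $\alpha_t$, plus $o(1)$. ∎

Let $\pi_t$ be the policy at the start of episode $t$, and put

$$P_t=P_{\pi_t},\qquad d_t=r+\beta P_tq_t-q_t,\qquad h_t=(\mathrm{Id}-\beta\lambda P_t)^{-1}d_t.$$

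The inverse has norm at most $H$. Thus $|h_t|\le C(1+|q_t|)$, and $h_t$ is a Lipschitz function of $(q_t,\pi_t)$ on bounded sets.

We also need a bound on the Boltzmann policy:

$$\big|\pi[q,\tau]-\pi[q',\tau']\big|\le C\,\frac{|q-q'|+\tau-\tau'}{\tau'}\qquad(0<\tau'\le\tau). \tag{7}$$

It follows by differentiation. For the derivative in $\tau$, subtract $\max_aq(s,a)$ from all entries at $s$ and use $xe^{-x}\le1$.

**Lemma A.4.** Almost surely, $q_{t+1}=q_t+a_th_t+v_t$, where $V_t=\sum_{t'\ge t}v_{t'}$ converges and $|V_t|=O(t^{-1/4})$.

### Proof of Lemma A.4

Let $\xi_k=\bar\delta_k+\beta\lambda h_t(I_{k+1})-h_t(I_k)$. Telescoping from each counted visit to the end of the episode gives

$$\sum_ke_k\bar\delta_k=n_th_t+\sum_ke_k\xi_k.$$

Let $\pi'$ be the policy that draws $A_{k+1}$. Since $h_t=d_t+\beta\lambda P_th_t$,

$$\mathbb E[\xi_k\mid\mathcal G_k]=\beta\big((P_{\pi'}-P_t)(q_t+\lambda h_t)\big)(I_k).$$

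This is zero under (P2). Under (P1) it is $O(m_t/\tau_t)$, by (7). Lemmas A.1 and A.2 now give

$$v_t=\zeta'_t+O(\sigma_t^2/\tau_t),\qquad \zeta_t'=\eta_t\sum_ke_k\big(\xi_k-\mathbb E[\xi_k\mid\mathcal G_k]\big).$$

The remainder is at most $t^{-2+o(1)}$ by Lemma A.3(a). The term $\zeta_t'$ has mean zero given $\mathcal F_t$, and

$$\mathbb E[|\zeta_t'|^2\mid\mathcal F_t]\le C|\eta_t|^2(1+|q_t|)^2\le t^{-2+o(1)}.$$

So $\sum_tt^{1/4}\zeta_t'$ has summable conditional variances and converges almost surely. Summation by parts gives $\sum_{t'\ge t}\zeta'_{t'}=O(t^{-1/4})$. ∎

### Proof of Theorem 3.2

Fix a sample path on which the four lemmas hold. Call a sequence $x_t$ *negligible* if the sum of $|x_t|$ over block $j$ is $O(\omega_{t_j})$. The sequences $\alpha_t\omega_t$ and $\tau_t-\tau_{t+1}$ are negligible. So is $\sigma_t\omega_t$, by Lemma A.3(c).

We repeatedly use the following observation. Suppose that $y_t\ge0$ and $y_{t+1}\le(1-\kappa'\alpha_t)y_t+|x_t|$, where $0<\kappa'\le1$. For $t_j\le t\le t_{j+1}$,

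$$y_t\le e^{-\kappa'(\Lambda(t-1)-\Lambda(t_j-1))}\,y_{t_j}+\sum_{t_j\le t'<t_{j+1}}|x_{t'}|. \tag{8}$$

Hence $y_t\to0$ whenever the block sums of $|x_t|$ tend to zero.

**Step 1: removing the lag.** Define

$$z_t=q_t+D_th_t+V_t.$$

By Lemmas A.3 and A.4, $|z_t-q_t|=O(\tau_t\omega_t)$. Since $D_t=a_t-\alpha_t+D_{t+1}$,

$$z_{t+1}=z_t+\alpha_th_t+x_t,\qquad x_t=D_{t+1}(h_{t+1}-h_t). \tag{9}$$

All coordinates now have the same step size. We claim that $x_t$ is negligible.

Under (P1), inequality (7) gives $|h_{t+1}-h_t|=O\big((\sigma_t+\tau_t-\tau_{t+1})/\tau_{t+1}\big)$. Multiplying by $|D_{t+1}|=O(\tau_{t+1}\omega_t)$ proves the claim.

Under (P2), let $\mu_t$ denote the current actions in episode $t$, and let $J_t=\mathbf 1\{\mu_{t+1}\ne\mu_t\}$. Then

$$|h_{t+1}-h_t|=O(\sigma_t+\tau_t-\tau_{t+1}+J_t).$$

Suppose that a state has consecutive switches at episodes $t'<t''$. Its action is a maximizer at $t'$ and trails by at least $\tau_{t''}$ at $t''$, so $\tau_{t''}\le2|q_{t''}-q_{t'}|$. Summing over one block gives

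$$\sum_t\tau_{t+1}J_t\le|\mathcal S|\Big(1+2\sum_t|q_{t+1}-q_t|\Big)=O(1).$$

Thus $\tau_{t+1}\omega_tJ_t$ is negligible, and so is $x_t$.

For both rules we shall use the identity

$$(\beta P_t-\mathrm{Id})h_t=(W_t-\mathrm{Id})d_t,\qquad W_t=(1-\lambda)\beta P_t(\mathrm{Id}-\beta\lambda P_t)^{-1}. \tag{10}$$

The matrix $W_t$ has nonnegative entries, and $\|W_t\|\le(1-\lambda)\beta\rho/(1-\lambda\beta\rho)=1-\kappa$.

**Step 2: rule (P1).** Define the smoothed Bellman operator

$$(T_\tau q)(i)=r(i)+\beta\sum_sP(s|i)\,\tau\log\sum_ae^{q(s,a)/\tau}.$$

Its derivative in $q$ is $\beta P_{\pi[q,\tau]}$. Its derivative in $\tau$ lies between $0$ and $\log|\mathcal A|$. It differs from both $Tq$ and $r+\beta P_{\pi[q,\tau]}q$ by at most $\tau\log|\mathcal A|$.

Let $X_t=T_{\tau_t}z_t-z_t$, so that $d_t=X_t+O(\omega_t)$. Every point of the segment from $z_t$ to $z_t+\alpha_th_t$ is within $O(\tau_t\omega_t)$ of $q_t$. By (7),

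$$T_{\tau_t}(z_t+\alpha_th_t)=T_{\tau_t}z_t+\alpha_t\beta P_th_t+O(\alpha_t\omega_t).$$

Combining this with (9) and (10),

$$X_{t+1}=\big((1-\alpha_t)\mathrm{Id}+\alpha_tW_t\big)X_t+O\big(\alpha_t\omega_t+|x_t|+\tau_t-\tau_{t+1}\big). \tag{11}$$

The error is negligible, so (8) gives $X_t\to0$. Since $T$ is a contraction,

$$\|q_t-Q^*\|\le\frac{\|Tq_t-q_t\|}{1-\beta\rho}=O(\|X_t\|+\omega_t)\longrightarrow0. \tag{12}$$

**Step 3: rule (P2).** Now let $X_t=r+\beta P_tz_t-z_t$. Both $d_t$ and $Tz_t-z_t$ equal $X_t+O(\omega_t)$, because $\pi_t$ is greedy for $q_t$ up to $O(\tau_t)$.

Equations (9) and (10) give (11) with the additional term $\beta(P_{t+1}-P_t)z_{t+1}$. A switch selects an action with a larger value of $q_{t+1}$. So every coordinate of the additional term is at least

$$-O\big(\tau_t-\tau_{t+1}+J_t|z_{t+1}-q_{t+1}|\big),$$

which is negligible by Step 1.

Since $W_t$ is nonnegative, (8) applies to the norm of the negative part $X_t^-$, and $X_t^-\to0$. Using $h_t=\sum_{n\ge0}(\beta\lambda P_t)^nd_t$, we obtain the coordinatewise inequalities

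$$Tz_t\ge z_t-o(1),\qquad h_t\ge Tz_t-z_t-o(1). \tag{13}$$

Let $Y_t=z_t-Q^*$. By (3) and monotonicity of $T$,

$$-\beta\rho\|Y_t^-\|\,w\le Tz_t-Q^*\le\beta\rho\|Y_t^+\|\,w.$$

The first inequality in (13) gives $\|Y_t^+\|\le\beta\rho\|Y_t^+\|+o(1)$, so $Y_t^+\to0$. The second, together with (9), gives

$$\|Y_{t+1}^-\|\le\big(1-(1-\beta\rho)\alpha_t\big)\|Y_t^-\|+o(\alpha_t)+|x_t|.$$

By (8), $Y_t^-\to0$. Therefore $z_t\to Q^*$, and hence $q_t\to Q^*$. The statement about greedy policies follows because there are finitely many pairs. ∎

### Proof of Corollary 3.2.1

Here $\Lambda(t)=\log\log t+O(1)$ and $\omega_t=O(e^{-\Lambda(t)/3})$. Put $\tilde y_j=e^{\chi\Lambda(t_j-1)}\|X_{t_j}\|$. By (8) and (11),

$$\tilde y_{j+1}\le e^{-(\kappa-\chi)}\tilde y_j+O(1).$$

So $\tilde y_j$ is bounded. Applying (8) within each block gives $\|X_t\|=O((\log t)^{-\chi})$, and (12) finishes the proof. ∎

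## Appendix B. Non-convergence with Polynomial Step Sizes

### Proof of Theorem 4.1

**The schedule.** Choose $M$ so that $(\theta/2)\log(1+M/2)\ge12$. Put

$$t_0=1,\qquad\Delta_j=\lceil Mt_j^\nu\rceil,\qquad t_{j+1}=t_j+\Delta_j.$$

Assign the seven phases of Section 4 cyclically to the intervals $[t_j,t_{j+1})$. In each interval, the scheduled pair starts an episode with probability $1-3p$, and each other pair does so with probability $p$. The constant $p<1/12$ is chosen below.

Let $J$ be a large multiple of $7$. We condition on the event that every episode before $t_J$ starts at its scheduled pair $i$ and has return $q^0(i)$. This event has positive probability. Indeed, all actions have positive probability, and the four returns can be realized as

$$1+2+1+0,\qquad 0+2+1+0,\qquad 2+3(1+2),\qquad 0+3(1+2).$$

On this event, $|q_{t_J}-q^0|\le1/16$ for large $J$.

**Two likely events.** Put $\epsilon=10^{-3}$. The following both hold with conditional probability tending to one as $J\to\infty$.

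(i) For every $j\ge J$, each unscheduled pair starts at most $2p\Delta_j$ episodes of interval $j$. By Hoeffding's inequality, the failure probability is at most $3\sum_{j\ge J}e^{-2p^2\Delta_j}\to0$. On this event, the scheduled pair starts at least $\Delta_j/2$ episodes.

(ii) Let $G_t$ be the return of episode $t$. For every $i$, the sums of $a_t(i)(G_t-Q^{\pi_t}(i))$ over all time intervals after $t_J$ have absolute value at most $\epsilon$. This follows from Doob's inequality, since these martingale differences have total variance at most $C\sum_{n>N_{t_J}(i)}\alpha_n^2\to0$.

From now on we work on these events.

**Step sums.** The lengths $\Delta_j$ are non-decreasing, and each pair is scheduled in any seven consecutive intervals. Hence $N_{t_j}(i)\ge(t_{j-7}-t_7)/14$. Since $t_{j+1}\le(M+2)t_j$, we get $N_{t_j}(i)\ge\delta t_j$ for large $j$, where $\delta\in(0,1)$ depends only on $M$.

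For $j\ge J$, the step sizes used by the scheduled pair in interval $j$ sum to at least

$$\frac\theta2\int_{t_j}^{t_j+\Delta_j/2}x^{-\nu}\,dx\ge\frac\theta2\log(1+M/2)\ge12.$$

Those used by any other pair sum to at most

$$2p\Delta_j\cdot2\theta(\delta t_j)^{-\nu}\le4p\theta(M+1)/\delta.$$

Fix $p$ so that this is at most $1/2000$. The choice does not depend on $J$.

**Tracking.** Suppose that the targets $Q^{\pi_t}(i)$ lie in an interval $Z$ during a period in which the steps of $i$ sum to $\Sigma$. Subtract the accumulated noise from $q(i)$ and use convexity of the distance to $Z$. By (ii),

$$\operatorname{dist}(q_{\rm end}(i),Z)\le e^{-\Sigma}\operatorname{dist}(q_{\rm start}(i),Z)+2\epsilon. \tag{14}$$

All targets lie in $[0,12]$, so all entries remain in $[-1,13]$. An unscheduled entry therefore moves by at most $14/2000+\epsilon<1/100$ during a phase.

For large $J$, whenever the two entries at a state differ by at least $1/2$, the policy there plays the larger with probability at least $1-\epsilon/11$. By (2), treating all such choices as deterministic changes each target by at most $\epsilon$.

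We prove by induction that each scheduled entry ends its phase within $1/16$ of the value listed in Section 4. An entry waits at most six phases between scheduled updates, and $1/16+6/100<1/8$. The induction hypothesis therefore puts every entry within $1/8$ of its listed value at the start of a phase. It also keeps the unscheduled entries within $1/8$ throughout the phase. In particular, the policy at the other state is the listed greedy one, up to the error just described.

Consider any phase except phase 4. After a step sum of $5$, inequality (14) keeps the scheduled entry within $14e^{-5}+3\epsilon<1/8$ of its listed target range. That range is at distance at least $1$ from the listed value of the competing action. So the two entries differ by at least $3/4$ from then on, in the order shown at the end of the phase, and the target is within $\epsilon$ of the new listed value. A step sum of at least $6$ remains. The final error is thus at most $14e^{-6}+3\epsilon<1/16$.

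In phase 4, the entry $q(\mathsf x1)$ starts within $1/8$ of $4$, and $q(\mathsf x0)$ stays within $1/8$ of $3$. As long as $q(\mathsf x1)$ is within $1/4$ of $4$, its target is within $\epsilon$ of $4$. By (14), it never leaves this neighborhood, and it ends within $1/16$ of $4$.

The induction is complete. With positive probability, $q_t(\mathsf x1)\le17/4$ for all $t\ge t_J$, whereas $Q^*(\mathsf x1)=12$. ∎

## References

- D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- V. S. Borkar. Asynchronous stochastic approximations. *SIAM J. Control Optim.*, 1998; erratum, 2000.
- S. Delattre and N. Fournier. Markov decision processes: on the convergence of the Monte-Carlo first visit algorithm. Preprint, 2025.
- H. Huang, C. Wang and B. Dong. Nostalgic Adam: Weighting more of the past gradients when designing the adaptive learning rate. *IJCAI*, 2019; arXiv:1805.07557.
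- V. R. Konda and V. S. Borkar. Actor-critic-type learning algorithms for Markov decision processes. *SIAM J. Control Optim.*, 1999.
- T. Kozuno et al. Revisiting Peng's Q(λ) for modern reinforcement learning. *ICML*, 2021.
- H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- J. Liu. On the convergence of reinforcement learning with Monte Carlo Exploring Starts. *Automatica*, 2021.
- R. Munos, T. Stepleton, A. Harutyunyan and M. G. Bellemare. Safe and efficient off-policy reinforcement learning. *NIPS*, 2016.
- O. Oliviers and G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts. Preprint, 2026.
- G. A. Rummery and M. Niranjan. On-line Q-learning using connectionist systems. Technical report, University of Cambridge, 1994.
- S. Singh, T. Jaakkola, M. L. Littman and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 2000.
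- R. S. Sutton. Open theoretical questions in reinforcement learning. *EuroCOLT*, 1999.
- R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*, second edition. MIT Press, 2018.
- J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *JMLR*, 2002.
- C. Wang, S. Yuan, K. Shao and K. Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. *ICLR*, 2022.
- A. Winnicki and R. Srikant. On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation. *AISTATS*, 2023.
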